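\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Gd}{\mathsf{G4}^{\delta}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\req}{\mathit{req}}
\newcommand{\just}{\mathit{just}}
\newcommand{\concl}{\mathit{concl}}
\newcommand{\df}{\mathit{def}}
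\newcommand{\cl}{\mathsf{cl}}
\newcommand{\cls}{\mathsf{cl}^{\#}}
\newcommand{\tops}{\mathsf{top}^{\#}}

\begin{document}

\title{A short proof of strong adequacy for controlled sequent calculi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Piazza and Sabatini associate a controlled sequent calculus with each finite propositional default theory and prove it strongly adequate for credulous consequence under \L ukaszewicz extensions. Their argument passes through invertibility, contraction and cut admissibility, and rewrites derivations globally. We give a short, self-contained proof of the same theorem, for the same calculus, in which no derivation is rewritten. Soundness is read off the end-sequent, and completeness comes from one countermodel construction. Admissibility of contraction, and of cuts that respect the constraints, follows as a corollary. The argument also gives the companion theorem for obligations and permissions, once some points in its definitions are corrected or made explicit, provided that atomic cut is unrestricted or that closure under resolution extends to rules mixing factual and deontic premises. An example shows that this proviso cannot be dropped.
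\end{abstract}

\maketitle

\section{Introduction}

A conclusion drawn by default depends on two things: the prerequisites of the rules used must be established without circularity, and their justifications must remain unrefuted. Both requirements concern an argument as a whole, so a sequent calculus for default logic \cite{Reiter} needs some way of keeping track of them. Bonatti and Olivetti use a calculus of unprovability for this purpose \cite{BO}; for a hypersequent approach, see \cite{Sab}. Building on the control sets of \cite{PP}, Piazza and Sabatini record the requirements on the turnstile \cite{PS}. Their main theorem, \emph{strong adequacy} \cite[Theorem 3.8]{PS}, says that the calculus $\Gd$ for a finite propositional default theory $\langle\cW,\cD\rangle$ proves a sequent with antecedent $\Gamma$ and succedent $\Delta$ exactly when $\bigvee\Delta$ lies in some modified (\L ukaszewicz) extension of $\langle\cW\cup\Gamma,\cD\rangle$.

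The difficulty is that $\Gd$ has no contraction, and cuts only on atoms of $\cW\cup\Gamma$. The proof in \cite{PS}, the only one we know, first establishes a general cut theorem, in the tradition of \cite{NvP,PT}. This takes several inversion lemmas, two contraction lemmas and two theorems on atomic cuts. Since permuting rules can destroy the correctness of a derivation, some of these results require global rewriting, as does the soundness half of adequacy. Semi-monotonicity and completeness of the default-free fragment are imported from earlier work.

Our proof uses none of these results. We keep the antecedent fixed below every application of a default, which makes all intermediate correctness checks automatic. What is left is a problem of classical logic, and we solve it by building a countermodel one atom at a time. The cut rule settles the atoms of $\cW\cup\Gamma$. The closure of the extra-logical rules under resolution settles the others.

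\begin{example}
Normally the keys are in the coat or in the car ($p\vee q$). Normally, if they are in the car, they are at the garage ($\neg q\vee r$). Assuming $\neg p$, we want to conclude $r$. We may not cut on $q$, but the two defaults combine into a single rule that yields $\neg p\vdash r,p$. We may cut on $p$, and doing so with the weakened axiom $\neg p\vdash r,\neg p$ gives $\neg p\vdash r$.
\end{example}

The ingredients are familiar. Lemma \ref{lem:ext} is a known description of modified extensions (see \cite{Luk,Risch,Ant}), which we reprove. Splitting on atoms goes back to Kalm\'ar \cite{Kal}, and countermodels for calculi with restricted cut are studied in general by Lahav and Avron \cite{LA}. The last step of Lemma \ref{lem:core} adapts the usual model construction for a set of clauses closed under resolution; compare Lee's subsumption theorem \cite{Lee,NW}. Our contribution is to show that, once the antecedent is fixed, these ideas suffice for $\Gd$.

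Section \ref{sec:prelim} fixes notation and describes extensions. Section \ref{sec:calculi} recalls the calculus, proves strong adequacy (Theorem \ref{thm:main}), and carries the proof over to norms under the readings and the proviso stated there (Theorem \ref{thm:norms}). Section \ref{sec:example} shows why the proviso is needed, and Section \ref{sec:conclusion} collects some by-products.

\section{Preliminary notions and results}\label{sec:prelim}

\subsection{Classical decomposition}\label{sec:classical}

Formulas are built from atoms by $\neg,\wedge,\vee$, and $\Cn$ denotes classical consequence. Capital Greek letters denote finite multisets of formulas; empty conjunctions are true and empty disjunctions false. Write $\alpha$ for a formula $A\wedge B$ or $\neg(A\vee B)$, and $\beta$ for a formula $A\vee B$ or $\neg(A\wedge B)$. Their components are $A,B$ in the unnegated case and $\neg A,\neg B$ in the negated case. The left and right \emph{logical rules} are
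\[
\frac{\Gamma,\alpha_1,\alpha_2\vdash\Delta}{\Gamma,\alpha\vdash\Delta}\qquad
\frac{\Gamma,\beta_1\vdash\Delta\quad\Gamma,\beta_2\vdash\Delta}{\Gamma,\beta\vdash\Delta}\qquad
\frac{\Gamma,A\vdash\Delta}{\Gamma,\neg\neg A\vdash\Delta}
\]
\[
\frac{\Gamma\vdash\Delta,\alpha_1\quad\Gamma\vdash\Delta,\alpha_2}{\Gamma\vdash\Delta,\alpha}\qquad
\frac{\Gamma\vdash\Delta,\beta_1,\beta_2}{\Gamma\vdash\Delta,\beta}\qquad
\frac{\Gamma\vdash\Delta,A}{\Gamma\vdash\Delta,\neg\neg A}
\]
A valuation satisfies the conclusion of such a rule if and only if it satisfies all premises. Read upwards, the rules decompose either side of a sequent into literals.

A \emph{clause} is a finite multiset of literals with no pair $p,\neg p$, read disjunctively. It is \emph{reduced} if it has no repetitions, and is then treated as a set. It \emph{decides} $p$ if it contains $p$ or $\neg p$. Let $\cl(A)$ be the set of clauses at the leaves of the decomposition of $\vdash A$; their conjunction is equivalent to $A$.

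In \cite{PS}, the leaves of this decomposition are closed under moving a literal across the turnstile while complementing it, and then under contraction and cut. Call the resulting set of sequents $\tops(A)$, and let $\cls(A)$ be the set of clauses $\Phi$ such that $\vdash\Phi$ belongs to it. (Our $\cl$ and $\cls$ are called $\mathsf{top_r}$ and $\mathsf{top_r^{\#}}$ there.) We use three facts, all immediate from this construction.
\begin{itemize}
\item[(C1)] Every model of $A$ satisfies every sequent in $\tops(A)$.
\item[(C2)] The set underlying a member of $\cl(A)$ belongs to $\cls(A)$.
\item[(C3)] If $\Phi\ni p$ and $\Phi'\ni\neg p$ are reduced clauses and their \emph{resolvent} $(\Phi\setminus\{p\})\cup(\Phi'\setminus\{\neg p\})$ is a clause, then it belongs to $\cls(\bigvee\Phi\wedge\bigvee\Phi')$.
\end{itemize}

\subsection{Default theories}

A \emph{default} $d=(B:C_1,\dots,C_n\,/\,D)$ has prerequisite $\req(d)=B$, justifications $\just(d)=\{C_1,\dots,C_n\}$ and conclusion $\concl(d)=D$. The notation extends to sets of defaults. A \emph{default theory} $\langle X,\cD\rangle$ consists of a finite set of formulas and a finite set of defaults. We need not assume that $X$ is consistent.

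\begin{definition}\label{def:ext}
Let $\cE,\cF$ be sets of formulas. A default $d\in\cD$ is \emph{allowed} if $\neg C\notin\Cn(\cE\cup\{\concl(d)\})$ for all $C\in\cF\cup\just(d)$. Put $\cE^0=X$, $\cF^0=\varnothing$ and
\[
\cE^{k+1}=\Cn(\cE^k)\cup\concl(\cG_k),\qquad \cF^{k+1}=\cF^k\cup\just(\cG_k),
\]
where $\cG_k$ is the set of allowed defaults with prerequisite in $\cE^k$. The pair $\langle\cE,\cF\rangle$ is a \emph{modified extension} of $\langle X,\cD\rangle$ if $\cE=\bigcup_k\cE^k$ and $\cF=\bigcup_k\cF^k$. A formula \emph{belongs} to it if it is in $\cE$.\footnote{In \cite{PS} the test is applied to sets of defaults. A set passes only if each of its members does, so the stages are the same.}
\end{definition}

\begin{definition}
For $\cG\subseteq\cD$ write $X[\cG]=\Cn(X\cup\concl(\cG))$. Over $X$, the set $\cG$ is
\begin{itemize}
\item[$(i)$] \emph{grounded} if it has an enumeration $d_1,\dots,d_n$ with $\req(d_i)\in X[\{d_1,\dots,d_{i-1}\}]$ for all $i$;
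\item[$(ii)$] \emph{unblocked} if $\neg C\notin X[\cG]$ for all $C\in\just(\cG)$;
\item[$(iii)$] a \emph{base} if it is grounded and unblocked.
\end{itemize}
\end{definition}

Unions of grounded sets are grounded, and subsets of unblocked sets are unblocked.

\begin{lemma}\label{lem:ext}
A formula $A$ belongs to some modified extension of $\langle X,\cD\rangle$ if and only if $A\in X[\cG]$ for some base $\cG\subseteq\cD$ over $X$.
\end{lemma}

\begin{proof}
For any pair $\langle\cE,\cF\rangle$, let $\cG_\omega=\bigcup_k\cG_k$. Then $\bigcup_k\cE^k=X[\cG_\omega]$ and $\bigcup_k\cF^k=\just(\cG_\omega)$. Enumerating $\cG_\omega$ stage by stage shows that it is grounded. It includes every grounded set of allowed defaults, by induction along the enumeration of that set.

$(\Rightarrow)$ If $\langle\cE,\cF\rangle$ is a modified extension, then $\cE=X[\cG_\omega]$, and $\cG_\omega$ is unblocked because its members are allowed.

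$(\Leftarrow)$ Enlarge $\cG$ to a maximal base and take $\langle\cE,\cF\rangle=\langle X[\cG],\just(\cG)\rangle$. Now $d$ is allowed exactly when $\cG\cup\{d\}$ is unblocked, so $\cG\subseteq\cG_\omega$. If $\cG_\omega$ had members outside $\cG$, adding the first of them to $\cG$ would give a larger base. Hence $\cG_\omega=\cG$, and $\langle\cE,\cF\rangle$ is a modified extension.
\end{proof}

\section{Controlled sequent calculi and their adequacy}\label{sec:calculi}

\subsection{Control pairs for defaults}

This subsection restates \cite[Definitions 3.1--3.4]{PS}. Fix a default theory $\langle\cW,\cD\rangle$ and let $W=\bigwedge\cW$. A \emph{controlled sequent} $\Gamma\vdash^{\bT}_{\bS}\Delta$ carries a \emph{control pair} $\langle\bT,\bS\rangle$ of finite sets of finite sets of formulas. The members of $\bigcup\bT$ are its \emph{conditions}, and those of $\bigcup\bS$ its \emph{constraints}. We often leave the pair unwritten.

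\begin{definition}\label{def:calculus}
The calculus $\Gd$ has the following rules.
\begin{itemize}
\item[$(i)$] Axioms, with empty control pair: $\ell\vdash\ell$ for a literal $\ell$; the sequents $p,\neg p\vdash$ and $\vdash p,\neg p$; and the non-tautological sequents in $\tops(W)$.
\item[$(ii)$] The logical rules, left and right weakening, and the cut
\[
\frac{\Gamma\vdash\Delta,p\qquad\Gamma\vdash\Delta,\neg p}{\Gamma\vdash\Delta}\qquad(p\text{ an atom occurring in }\cW\cup\Gamma).
\]
The conclusion carries the componentwise union of the control pairs of the premises.
\item[$(iii)$] The rule $\sigma$, which enlarges $\bS$ and changes nothing else.
\item[$(iv)$] \emph{Extra-logical rules}, each with a \emph{label} $\cL\subseteq\cD$ and a clause $\Phi$ as its \emph{head}:
\[
\frac{\Gamma\vdash\Theta_1\quad\cdots\quad\Gamma\vdash\Theta_m}{\Gamma\vdash\Phi}\qquad(m\geq0).
\]
The $\Theta_i$ list the members of $\cl(\req(d))$ for all $d\in\cL$, possibly with repetitions. The conclusion carries the union of the control pairs of the premises and, for each $d\in\cL$, also has $\{\req(d)\}$ in $\bT$ and $\{\neg C\mid C\in\just(d)\}$ in $\bS$.
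\end{itemize}
The pairs $(\cL,\Phi)$ for which there is an extra-logical rule are generated as follows.\footnote{These are items $(v)$--$(vii)$ of \cite[Definition 3.2]{PS}, misnumbered $(iii)$--$(v)$ where labels are defined. There, prerequisites are stored in conjunctive normal form, and the tests of Definition \ref{def:sound} are run in a proof--refutation calculus for classical logic. Neither choice affects the outcome of a test.}
\begin{itemize}
\item[$(\delta1)$] Start with $(\{d\},\Phi)$, for $d\in\cD$ and $\Phi\in\cls(\concl(d))$.
\item[$(\delta2)$] From $(\cL,\Phi)$ obtain $(\cL,\Psi)$, for $\Psi\in\cls(\bigvee\Phi\wedge W)$ outside $\cls(W)$.
\item[$(\delta3)$] From $(\cL,\Phi)$ and $(\cL',\Phi')$ obtain $(\cL\cup\cL',\Psi)$, for $\Psi\in\cls(\bigvee\Phi\wedge\bigvee\Phi')$ outside $\cls(\bigvee\Phi)\cup\cls(\bigvee\Phi')\cup\cls(W)$.
\end{itemize}
\end{definition}

For a derivation $\pi$, let $\df(\pi)$ be the union of the labels of its extra-logical inferences. Let $\df'(\pi)$ be the same union taken over those that lie strictly above another extra-logical inference of $\pi$.

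\begin{definition}\label{def:sound}
Let $\pi$ derive $\Gamma\vdash^{\bT}_{\bS}\Delta$, and put $X=\cW\cup\Gamma$. The end-sequent of $\pi$ is \emph{sound} if
\begin{itemize}
\item[(S1)] for every subderivation $\rho$ of $\pi$, including $\pi$, the conditions of the end-sequent of $\rho$ belong to $X[\df'(\rho)]$;
\item[(S2)] no member of $\bigcup\bS$ belongs to $X[\df(\pi)]$.
\end{itemize}
A \emph{proof} is a derivation all of whose subderivations have sound end-sequents.
\end{definition}

Note that (S1) uses the same $X$ for every $\rho$, whatever the antecedent of $\rho$ may be.

\subsection{Strong adequacy and structural properties}

Throughout this subsection, $X=\cW\cup\Gamma$. The first two lemmas give soundness.

\begin{lemma}\label{lem:inv}
Let $\pi$ be a derivation of $\Gamma\vdash^{\bT}_{\bS}\Delta$. Then:
\begin{itemize}
\item[$(a)$] $\bigvee\Delta\in X[\df(\pi)]$;
\item[$(b)$] $\bT$ consists of the sets $\{\req(d)\}$ for $d\in\df(\pi)$, and $\bS$ contains the sets $\{\neg C\mid C\in\just(d)\}$ for $d\in\df(\pi)$, with no others if $\sigma$ is not used.
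\end{itemize}
\end{lemma}

\begin{proof}
Take a model of $\cW\cup\concl(\df(\pi))$. By (C1) it satisfies the axioms and, by induction on $(\delta1)$--$(\delta3)$, every head whose label is included in $\df(\pi)$. The remaining rules preserve truth, so it satisfies every sequent of $\pi$. This gives $(a)$. Part $(b)$ is immediate from the rules.
\end{proof}

\begin{lemma}\label{lem:base}
If the end-sequent $\Gamma\vdash\Delta$ of $\pi$ is sound, then $\df(\pi)$ is a base over $X$.
\end{lemma}

\begin{proof}
It is unblocked by (S2) and Lemma \ref{lem:inv}$(b)$. List the extra-logical inferences of $\pi$ so that each comes after all those above it. If $\rho$ ends with one of them, the prerequisites of its label lie in $X[\df'(\rho)]$ by (S1), and all members of $\df'(\rho)$ occur in earlier labels. So $\df(\pi)$, enumerated in order of first appearance, is grounded.
\end{proof}

For completeness, call a derivation \emph{regular} if it does not use $\sigma$ and has no left rule, logical or weakening, below an extra-logical inference. All its extra-logical inferences then have the same antecedent as its end-sequent.

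\begin{lemma}\label{lem:regular}
If $\pi$ is a regular derivation of $\Gamma\vdash\Delta$ and $\df(\pi)$ is unblocked over $X$, then $\pi$ is a proof.
\end{lemma}

\begin{proof}
A subderivation without extra-logical inferences has only empty control pairs, so its end-sequent is sound. Any other subderivation satisfies the hypotheses of the lemma with the same $\Gamma$. It therefore suffices to check the end-sequent of $\pi$.

(S2) holds by Lemma \ref{lem:inv}$(b)$. For (S1), let $\rho$ be a subderivation and $d\in\df(\rho)$. An inference of $\rho$ with $d$ in its label has a premise $\Gamma\vdash\Theta$ for each $\Theta\in\cl(\req(d))$, derived with defaults from $\df'(\rho)$. Hence $\req(d)\in X[\df'(\rho)]$ by Lemma \ref{lem:inv}$(a)$.
\end{proof}

The remaining lemma does not involve justifications or control pairs.

\begin{lemma}\label{lem:core}
If $\cG\subseteq\cD$ is grounded over $X$ and $\bigvee\Delta\in X[\cG]$, then $\Gamma\vdash\Delta$ has a regular derivation $\pi$ with $\df(\pi)\subseteq\cG$.
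\end{lemma}

\begin{proof}
We use induction on $|\cG|$, for all $\Delta$ at once. Call $\Sigma$ \emph{reachable} if $\Gamma\vdash\Sigma$ has a regular derivation with defaults in $\cG$. The right logical rules, right weakening and cut preserve reachability. By a \emph{$\cG$-head} we mean a reduced head of a rule whose label is included in $\cG$.

The prerequisite of each $d\in\cG$ lies in $X[\cG']$ for a smaller grounded set $\cG'$, namely the predecessors of $d$ in the enumeration of $\cG$. Its clauses are reachable by the induction hypothesis. Hence every $\cG$-head is reachable. (For $\cG=\varnothing$ there are none.)

Suppose that $\Delta$ is unreachable. We find a model of $X\cup\concl(\cG)$ that falsifies $\bigvee\Delta$.

\smallskip
\emph{Step 1: deciding the atoms of $X$.} Decompose $\Gamma\vdash\Delta$ by the right rules. Some leaf has an unreachable succedent. This contains no pair $p,\neg p$, since the leaf would then be a weakened axiom, and its underlying set is also unreachable, by weakening. If an unreachable reduced clause does not decide an atom $p$ of $X$, then by the cut rule we can add one of $p,\neg p$ and keep it unreachable. We thus obtain an unreachable reduced clause $\Lambda$ that decides every atom of $X$ and is entailed by $\bigvee\Delta$.

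\smallskip
\emph{Step 2: every valuation $v$ that falsifies $\Lambda$ satisfies $X$.} Any literal over the atoms of $X$ that is false under $v$ belongs to $\Lambda$. If $v$ falsified $W$, it would falsify a member of $\cl(W)$. The underlying set $\Theta$ of that clause would be included in $\Lambda$, and $\vdash\Theta$ is an axiom by (C2). If $v$ falsified $\bigwedge\Gamma$, decompose $\Gamma\vdash\Lambda$ by the left rules. The antecedent of each leaf entails $\bigwedge\Gamma$, so it contains a false literal, and the leaf is a weakened axiom $\ell\vdash\ell$. In both cases $\Lambda$ would be reachable.

\smallskip
\emph{Step 3: deciding the other atoms.} Consider only the finitely many atoms occurring in $X$, $\Delta$ and $\cD$. Being unreachable, $\Lambda$ includes no $\cG$-head. Let $\Omega\supseteq\Lambda$ be maximal among the reduced clauses that include no $\cG$-head. We claim that $\Omega$ decides every atom.

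If it does not decide $p$, there are $\cG$-heads $\Phi,\Phi'$ with
\[
p\in\Phi\subseteq\Omega\cup\{p\},\qquad \neg p\in\Phi'\subseteq\Omega\cup\{\neg p\}.
\]
Their resolvent $\Psi$ is included in $\Omega$. A valuation falsifying $\Omega$ falsifies $\Psi$, satisfies $W$ by Step 2, and may give $p$ either value. So none of $W$, $\bigvee\Phi$, $\bigvee\Phi'$ entails $\bigvee\Psi$, and by (C1) none of the exceptions in $(\delta3)$ applies. By (C3) and $(\delta3)$, $\Psi$ is a $\cG$-head included in $\Omega$, a contradiction.

\smallskip
Let $v$ falsify $\Omega$. Then $v$ satisfies $X$ and falsifies $\bigvee\Delta$. For $d\in\cG$, the set underlying any member of $\cl(\concl(d))$ is a $\cG$-head, by (C2) and $(\delta1)$. It therefore has a literal outside $\Omega$, which is true under $v$ by Step 3. So $v$ satisfies $\concl(\cG)$, contradicting $\bigvee\Delta\in X[\cG]$.
\end{proof}

\begin{theorem}[Strong adequacy, {\cite[Theorem 3.8]{PS}}]\label{thm:main}
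Let $\langle\cW,\cD\rangle$ be a default theory and let $\Gamma,\Delta$ be finite multisets of formulas. The sequent $\Gamma\vdash^{\bT}_{\bS}\Delta$ has a $\Gd$-proof for some $\bT,\bS$ if and only if $\bigvee\Delta$ belongs to a modified extension of $\langle\cW\cup\Gamma,\cD\rangle$.
\end{theorem}

\begin{proof}
$(\Rightarrow)$ If $\pi$ is such a proof, then $\bigvee\Delta\in X[\df(\pi)]$ by Lemma \ref{lem:inv}, and $\df(\pi)$ is a base by Lemma \ref{lem:base}. Apply Lemma \ref{lem:ext}.

$(\Leftarrow)$ Lemma \ref{lem:ext} gives a base $\cG$ with $\bigvee\Delta\in X[\cG]$. Lemma \ref{lem:core} gives a regular derivation of $\Gamma\vdash\Delta$ with defaults in $\cG$, which is a proof by Lemma \ref{lem:regular}.
\end{proof}

Contraction and cut, on which the original proof rests, can now be derived from the same lemmas.

\begin{corollary}\label{cor:cut}
Consider an instance of left contraction, right contraction, or
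\[
\frac{\Gamma_1\vdash\Delta_1,A\qquad\Gamma_2\vdash\Delta_2,\neg A}{\Gamma_1,\Gamma_2\vdash\Delta_1,\Delta_2}
\]
with $A$ arbitrary. Let $\Gamma\vdash\Delta$ be its conclusion, and let its premises have proofs $\pi_i$ with control pairs $\langle\bT_i,\bS_i\rangle$. Put $\cG=\bigcup_i\df(\pi_i)$ and $\bS=\bigcup_i\bS_i$. In the case of cut, assume that no member of $\bigcup\bS$ lies in $X[\cG]$. Then $\Gamma\vdash^{\bT}_{\bS}\Delta$ has a proof for some $\bT\subseteq\bigcup_i\bT_i$.
\end{corollary}

\begin{proof}
For contraction the assumption holds by (S2). The set $\cG$ is grounded over $X$ by Lemma \ref{lem:base}. By Lemma \ref{lem:inv} and the assumption, it is unblocked and $\bigvee\Delta\in X[\cG]$. Lemmas \ref{lem:core} and \ref{lem:regular} give a regular proof of $\Gamma\vdash\Delta$ with defaults in $\cG$. Its control pair is included in $\langle\bigcup_i\bT_i,\bS\rangle$ by Lemma \ref{lem:inv}$(b)$. Apply $\sigma$: this preserves (S1), and (S2) follows from the assumption.
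\end{proof}

\subsection{Control pairs for normative systems}

A \emph{norm} has the shape of a default and is marked as \emph{factual} or \emph{deontic}, according to how its prerequisite is to be established. A \emph{normative system} consists of finite sets of formulas $\cW^{\sf o}\subseteq\cW^{\sf p}$ and finite sets of norms $\cO\subseteq\cP$, for obligations and permissions respectively. Fix $\times\in\{{\sf o},{\sf p}\}$, and let $\cQ$ be $\cO$ or $\cP$ accordingly.

\begin{definition}\label{def:normext}
Let $X,Y$ be finite sets of formulas. A \emph{$\times$-extension for $X,Y$} is obtained by choosing a modified extension $\langle\cE,\cF\rangle$ of $\langle X,\cD\rangle$ and applying Definition \ref{def:ext} to $\langle Y,\cQ\rangle$, with one change: the prerequisite of a factual norm must lie in the chosen $\cE$, rather than in the current stage.
\end{definition}

Equivalently, one discards the factual norms whose prerequisite is outside $\cE$, treats the other factual prerequisites as $\top$, and takes modified extensions. For sets of norms, we accordingly read \emph{grounded} and \emph{base} with factual prerequisites treated as $\top$.

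\begin{definition}\label{def:normcalc}
A \emph{$\times$-sequent} $\Pi\mid\Gamma\vdash_\times\Delta$ is a controlled sequent with a finite set $\Pi$ of factual assumptions, its \emph{repository}. The earlier sequents are now called \emph{factual}. The rules for $\times$-sequents are those of Definition \ref{def:calculus} for $\langle\cW^\times,\cQ\rangle$, with these changes.
\begin{itemize}
\item[$(i)$] The premises that an extra-logical rule has for its factual norms are factual sequents $\Pi_0\vdash\Theta$ with a common antecedent $\Pi_0$. If all norms in the label are factual, the antecedent $\Gamma$ of the conclusion is empty.
\item[$(ii)$] The repository of a conclusion is the union of those of the premises, together with $\Pi_0$ if the rule involves a factual norm. Without premises it is arbitrary.
\item[$(iii)$] Entries of control pairs are tagged. Prerequisites of factual norms and entries inherited from factual sequents are tagged $\sf f$. The other entries contributed by norms are tagged $\times$.
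\end{itemize}
A $\times$-sequent is \emph{sound} if it passes (S1) and (S2) twice, with $\rho$ ranging over subderivations that end in $\times$-sequents. The $\sf f$-entries are tested against $\cW\cup\Pi$ and the defaults used, and the $\times$-entries against $\cW^\times\cup\Gamma$ and the norms used.\footnote{In \cite{PS}, obligation sequents also test $\sf p$-entries, against $\cW^{\sf p}\supseteq\cW^{\sf o}$. Without $\sigma$, these entries are just copies of the $\sf o$-conditions, and pass when the originals do. Permission sequents carry $\sf o$-copies of their constraints, which are never tested. The proofs we construct avoid $\sigma$, so Theorem \ref{thm:norms} is unaffected.} A \emph{proof} is a derivation in which all sequents, of either kind, are sound.
\end{definition}

These definitions follow \cite[Section 2.3 and Definitions 3.6--3.9]{PS}. Here, however, the printed text needs some correction or interpretation, and we claim \cite[Theorem 3.10]{PS} only under the following readings.
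\begin{itemize}
\item[$(A)$] Obligation sequents are compared with obligation extensions, and permission sequents with permission extensions. The printed statement does not separate the two kinds.
\item[$(B)$] A deontic norm is tested against its own justifications. The printed definition of extension omits them.
\item[$(C)$] The closure conditions refer to $\cW^\times$ throughout, although item $(viii_{op})$ has the factual $W$ in one place.
\item[$(D)$] Repositories are sets, so that they merge as control pairs do.
\item[$(E)$] The factual sequents in a proof must be sound too. The printed definition mentions only $\times$-sequents.
\end{itemize}

One more point calls for a choice. Call a rule \emph{mixed} if its label contains norms of both kinds. We cover two versions of the rules for $\times$-sequents.
\begin{itemize}
\item[(I)] Cut is restricted to atoms of $\cW^\times\cup\Gamma$, and $(\delta2)$, $(\delta3)$ apply to all rules, as in Definition \ref{def:normcalc}.
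\item[(II)] Cut is allowed on every atom, and $(\delta2)$, $(\delta3)$ take only unmixed rules as input.
\end{itemize}
Version (II) is the printed one, since \cite[Definition 3.6]{PS} states no side condition for cut. The name of that rule suggests that the restriction was intended, but imposing it on (II) destroys completeness (Example \ref{ex:mixed}).

\begin{theorem}\label{thm:norms}
Under the readings $(A)$--$(E)$, and in either version {\rm(I)} or {\rm(II)}, the sequent $\Pi\mid\Gamma\vdash_\times\Delta$ has a proof with some control pair if and only if $\bigvee\Delta$ belongs to a $\times$-extension for $X=\cW\cup\Pi$ and $Y=\cW^\times\cup\Gamma$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:ext} first to the norms, and then to the conjunction of the factual prerequisites of the resulting base. The right-hand side becomes:
\begin{itemize}
\item[$(*)$] there are a base $\cG\subseteq\cD$ over $X$ and a base $\cH\subseteq\cQ$ over $Y$ such that $X[\cG]$ contains the factual prerequisites of $\cH$, and $\bigvee\Delta\in Y[\cH]$.
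\end{itemize}

$(\Rightarrow)$ Let $\cG$ and $\cH$ be the defaults and the norms used in a proof. The arguments for Lemmas \ref{lem:inv} and \ref{lem:base}, applied to its $\times$-sequents and $\times$-entries, show that $\bigvee\Delta\in Y[\cH]$ and that $\cH$ is a base over $Y$. Each maximal factual subderivation is a proof whose antecedent formulas lie in $\Pi$. By Lemma \ref{lem:base}, $\cG$ is thus a union of sets grounded over $X$. The tests on the $\sf f$-entries of the end-sequent show that $\cG$ is unblocked and that $X[\cG]$ contains the factual prerequisites of $\cH$.

$(\Leftarrow)$ Assume $(*)$. By Lemmas \ref{lem:core} and \ref{lem:regular}, every premise $\Pi\vdash\Theta$ required by a factual norm of $\cH$ has a regular proof with defaults in $\cG$. Run the proof of Lemma \ref{lem:core} for $Y$ and $\cH$, with repository $\Pi$ everywhere, using these proofs for the factual premises. After a rule with a purely factual label, introduce $\Gamma$ at once by weakenings, and count them as part of that inference. In version (II), continue Step 1 until all atoms under consideration are decided, so that $\Omega=\Lambda$ and $(\delta3)$ is not needed. This yields a derivation of $\Pi\mid\Gamma\vdash_\times\Delta$ without $\sigma$.

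It remains to test its $\times$-sequents. Let $\rho$ end in one. Every default in $\rho$ is applied above a rule for norms, so $\df'(\rho)$ contains all defaults of $\rho$. Each $\sf f$-condition of $\rho$ is a prerequisite whose clauses are derived in $\rho$ from the antecedent $\Pi$, so it passes (S1) by Lemma \ref{lem:inv}$(a)$. The $\sf f$-constraints pass (S2) because $\cG$ is unblocked.

The $\times$-entries pass as in Lemma \ref{lem:regular}. The only sequents not covered by that argument are the premises of the inserted weakenings. Their derivations contain no $\times$-conditions and their antecedents are parts of $\Gamma$, so they pass because $\cH$ is unblocked over $Y$.
\end{proof}

\section{Mixing factual and deontic premises: an example}\label{sec:example}

\begin{example}\label{ex:mixed}
Restrict cut as in (I), but generate rules only as in (II). Let $\cW=\cW^{\sf o}=\cW^{\sf p}=\{s\}$ and $\cD=\{(\top:s\,/\,s)\}$. Let $\cO=\cP$ consist of the factual norms $(s:p\,/\,p)$ and $(s:q\,/\,q)$ and the deontic norm $(s:D\,/\,D)$, where $D=\neg p\vee\neg q\vee r$. The three norms form a base, and $r$ belongs to an obligation extension for $X=Y=\{s\}$.

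The rules for these norms have the heads
\[
\{p\},\quad\{q\},\quad\{\neg p,\neg q,r\},\quad\{\neg q,r\},\quad\{\neg p,r\}.
\]
The last two rules are mixed, so $\{r\}$ is not generated. Consider an obligation sequent with empty antecedent whose succedent contains only copies of $r$ and $\neg s$. It is not an axiom, nor the conclusion of a logical rule, an extra-logical rule or a left weakening. If it is obtained by right weakening, by $\sigma$ or by a cut, necessarily on $s$, then some premise is again of this form. So no such sequent is derivable. In particular, $\varnothing\mid\ \vdash_{\sf o}r$ is not.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

For default theories, the proof shows slightly more than Theorem \ref{thm:main}. Completeness uses neither $\sigma$ nor $(\delta2)$, and among the axioms coming from $\cW$ it uses only the reduced forms of the clauses in $\cl(W)$. Soundness uses only the test on the end-sequent. Hence any derivation with a sound end-sequent can be replaced by a regular proof with the same antecedent and succedent.

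The notion of extension enters only through Lemma \ref{lem:ext}, by which every base can be enlarged to generate a modified extension. This property fails for Reiter's extensions, and we make no claim about them. Nor have we considered the additional rules and symmetric control pairs used for the case studies in \cite[Section 4]{PS}.

\end{document}
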